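\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\LP}{{\rm LP}}
\newcommand{\var}{{\rm var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cA}{{\cal A}}
\newcommand{\eps}{\varepsilon}

\title{A Kraft Inequality for Rounding Non-Metric Facility Location\\ with Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider facility location with arbitrary connection costs, in which facility
$i$ must serve either no client or at least $k_i$ clients. This problem models the
anonymization of a table with few columns when each person chooses a level of
privacy. Feasibility is NP-hard, so we ask that each used facility get a fraction
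$\rho(k_i)$ of its lower bound. For small non-increasing $\rho$, we find the sharp
condition under which the natural linear program can be rounded in this way. If
$\rho\le\eps^4$ and $\sum_t\rho(t)/t\le1-7\eps$, where $\eps$ is sufficiently small,
a randomized algorithm rounds it in expected polynomial time with no increase in
cost. If the sum is at least $1+7\eps$, some feasible linear program has no such
rounding at any cost. Thus the lower bounds can be met within a factor
$O(\log k_i(\log\log k_i)^{1+\gamma})$ for every fixed $\gamma>0$, whereas
$O(\log k_i\log\log k_i)$ is impossible relative to the linear program. The first
factor is within $O((\log\log k_i)^{1+\gamma})$ of an NP-hardness bound. It carries
over to the individual privacy levels in tables with $n$ rows and $O(\log n)$
columns, at no more than the optimal suppression cost.
\end{abstract}

\section{Introduction}

Before a table of personal records is published, some of its cells are blanked out
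so that nobody can be singled out from the remaining ones. Under
$k$-anonymity~\cite{Swe}, the published rows must fall into groups of at least $k$
identical rows. People need not all want the same protection. In the
\emph{personalized} version (see, e.g.,~\cite{GL}), row $j$ comes with a number $k_j$
and must end up in a group of size at least $k_j$.

Chakaravarthy, Pandit and Sabharwal~\cite{CPS} stressed that real tables have few
columns. They observed that anonymizing $n$ rows with $O(\log n)$ columns is a
facility location problem of polynomial size. The rows are the clients, the
partially suppressed rows are the facilities, and each facility in use has a lower
bound on its load. The costs obey no triangle inequality. They asked for
approximation algorithms for this non-metric problem. We study it with an arbitrary
lower bound $k_i$ at each facility $i$, which is what personalized anonymity requires.

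{\bf Example: } In Figure~\ref{fig:ex}, the first row needs a group of size three.
Placing it with either of the last two rows costs at least nine cells, so it goes
with the second and third. The fourth row must then go with the fifth. The optimum
suppresses eight cells and uses the facilities $\langle p,*,*\rangle$ and
$\langle q,b,*\rangle$.

\begin{figure}[h]
\centering
\begin{tabular}{|c|c|c||c|}
\hline
$p$&$a$&$c$&$k_1=3$\\ \hline
$p$&$a$&$d$&$k_2=2$\\ \hline
$p$&$b$&$d$&$k_3=2$\\ \hline
$q$&$b$&$e$&$k_4=2$\\ \hline
$q$&$b$&$f$&$k_5=1$\\ \hline
\end{tabular}
\qquad\qquad
\begin{tabular}{|c|c|c|}
\hline
$p$&$*$&$*$\\ \hline
$p$&$*$&$*$\\ \hline
$p$&$*$&$*$\\ \hline
$q$&$b$&$*$\\ \hline
$q$&$b$&$*$\\ \hline
\end{tabular}
\caption{A table with individual privacy levels, and its optimal anonymization.}
\label{fig:ex}
\end{figure}

\noindent{\bf Known and New Results: }

For $k$-anonymity by suppression, the cost can be approximated within $O(k)$ in
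general~\cite{Agg}, and within $O(\log k)$ when there are $O(\log n)$
columns~\cite{PS}. Metric facility location with lower bounds was introduced, with
algorithms that relax the bounds, in~\cite{GMM,KM}. It has constant-factor
approximations for uniform~\cite{Svi} and for general~\cite{Li} lower bounds. These
algorithms rely on nearby groups being cheap to merge. Without that property the
problem contains exact cover by $3$-sets, and the lower bounds have to be relaxed.
(The alternative of leaving clients unserved is studied in~\cite{ACGMM}.)

How much does a facility have to give up? Chv\'atal's analysis of the greedy
algorithm~\cite{Chv} rounds a fractional set cover while charging each set $S$ a factor
of at most $1+\ln|S|$, whatever the sizes of the other sets. This suggests a loss of
$O(\log k_i)$ at facility $i$. For rounding the linear program, that guess is wrong.
Suppose that facility $i$, if used, is to receive $\rho(k_i)k_i$ clients, where $\rho$
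is small and non-increasing. We show that the right condition is
\[
\sum_{t\ge1}\frac{\rho(t)}{t}\le1,
\]
up to an error that vanishes with $\rho(1)$. We name it after Kraft's inequality for
prefix codes: the different sizes draw on one common budget.
\begin{itemize}
\item Below this threshold, a randomized algorithm with polynomial expected running
time serves every client and pays at most the value of the linear program
(Theorem~\ref{thm:main}). The loss does not depend on the number of clients or
facilities.
\item Above it, the linear program can be feasible although no such assignment exists
(Theorem~\ref{thm:gap}).
\item Consequently, for non-decreasing $\beta$, rounding with loss $O(\beta(k_i))$ is
always possible if and only if $\sum_t1/(t\beta(t))$ converges. The same condition
decides whether a lottery that serves each client with probability $0.99$ can always
be replaced, with loss $O(\beta(k_i))$, by one assignment that serves everybody
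(Corollary~\ref{cor:iff}).
\end{itemize}
The algorithm applies to tables with $O(\log n)$ columns under any efficiently
computable measure of information loss that adds up over rows
(Corollary~\ref{cor:table}). We emphasize that Theorem~\ref{thm:gap} is not a
complexity result. Against arbitrary efficient algorithms we prove only a loss of
$(1-o(1))\ln k_i$, assuming ${\rm NP}\not\subseteq{\rm BPP}$
(Proposition~\ref{prop:np}).

The closest earlier rounding results concern the restricted Santa Claus problem.
Bansal and Sviridenko~\cite{BS} applied the local lemma to it, and Feige~\cite{Fei}
obtained a constant integrality gap by repeated sparsification. Bamas, Garg and
Rohwedder~\cite{BGR} handled sets of different sizes with a loss of $O(\log\log n)$, and
a constant factor for their submodular allocation problem appeared
recently~\cite{Arb}. There, each set contains just one element that must be covered,
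its player. Here every element must be covered, and this is the source of the
summability condition. We borrow repeated sparsification from this line of work, as
well as the idea of giving smaller sets priority over larger ones. Our main tool is
the partial resampling method of Harris and Srinivasan~\cite{HS}.

\section{Problem Definition}

An instance has $n$ clients, a set of facilities, and a lower bound
$k_i\in\{1,\dots,n\}$ for each facility $i$. Some pairs $(i,j)$ of a facility and a
client are \emph{allowed}, and each allowed pair has a rational cost $c_{ij}$ of either
sign. An \emph{assignment} sends every client to an allowed facility and pays the sum
of the corresponding costs. A facility is \emph{used} if it receives a client. The
assignment is \emph{feasible} if each used facility $i$ receives at least $k_i$ clients.

The natural relaxation has a variable $x_{ij}$ for each allowed pair:
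\begin{equation}\label{eq:lp}
\min\sum_{i,j}c_{ij}x_{ij}\quad\mbox{subject to}\quad
\sum_ix_{ij}=1,\qquad\sum_jx_{ij}\ge k_iy_i,\qquad0\le x_{ij}\le y_i\le1 .
\end{equation}
Its value, denoted $\LP$, is at most the cost of any feasible assignment.

A \emph{profile} is a non-increasing function $\rho:\{1,2,\dots\}\to[0,1]$. Its
\emph{Kraft sum} is
\[
\kappa(\rho)=\sum_{t\ge1}\rho(t)/t .
\]
An assignment is \emph{$\rho$-feasible} if each used facility $i$ receives at least
$\rho(k_i)k_i$ clients. Algorithms are given $\rho(1),\dots,\rho(n)$ as rational numbers.

We write $H_t=1+1/2+\dots+1/t$ and $H_0=0$. Throughout, $\eps$ is a rational number in
$(0,\eps_0]$, where $\eps_0$ is a small absolute constant. We use without comment
numerical inequalities that hold once $\eps_0$ is small enough.

\section{Rounding When the Kraft Sum Is Below One}

\begin{theorem}\label{thm:main}
Let $\rho$ be a profile with $\rho(1)\le\eps^4$ and $\kappa(\rho)\le1-7\eps$. If
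\eqref{eq:lp} is feasible, then a $\rho$-feasible assignment of cost at most $\LP$ can
be found in expected time polynomial in the input size and $1/\eps$.
\end{theorem}

\subsection{Fractional Partitions}

A \emph{fractional partition} is a list $\cF$ of nonempty sets of clients, possibly
with repetitions, together with rational weights $z_S\ge0$ such that
$\sum_{S\ni j}z_S=1$ for every client $j$. We write $\cF_j$ for the sets containing $j$,
and $z(\cA)$ for the total weight of a subfamily $\cA$.

\begin{theorem}\label{thm:part}
Let $\rho$ be as in Theorem~\ref{thm:main}. Let $z$ be a fractional partition with
rational costs $c(S,j)$ for $j\in S$ and rational charges $f_S\ge0$. In expected time
polynomial in the input size and $1/\eps$, one can send each client $j$ to a set
$\phi(j)\in\cF_j$ so that each used set $S$ receives at least $\rho(|S|)|S|$ clients and
\[
\sum_jc(\phi(j),j)+\sum_{S\ {\rm used}}\rho(|S|)f_S\ \le\
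V(z):=\sum_Sz_S\Big(f_S+\sum_{j\in S}c(S,j)\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:part}]
Solve \eqref{eq:lp} and discard the facilities with no load. Raise each $y_i$ to
$\sum_jx_{ij}/k_i$; it may now exceed $1$. For a fixed $i$, lay half-open intervals of
lengths $x_{ij}/y_i\le1$ end to end, so that they fill $[0,k_i)$. For $\theta\in[0,1)$,
let $S_\theta$ consist of the clients whose intervals meet $\theta+\mathbb Z$. Then
$|S_\theta|=k_i$, and at most $n+1$ distinct sets arise. Give each of them weight $y_i$
times its probability under a uniform $\theta$, costs $c(S,j)=c_{ij}$, and charge $0$.

The sets of facility $i$ that contain $j$ have total weight $x_{ij}$. So the sets of all
facilities form a fractional partition with $V(z)=\LP$. Apply Theorem~\ref{thm:part},
and send each client to the facility that its set came from.
\end{proof}

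The charges allow for opening costs $f_i\ge0$ when $t\rho(t)$ is non-decreasing. Add
$\sum_if_iy_i$ to the objective and do not raise $y_i$. The sets of facility $i$ then
have size at least $k_i$ and total weight $y_i$, and we charge each of them $f_i$. The
result is a $\rho$-feasible assignment whose connection cost, plus $\rho(n)$ times its
opening cost, is at most the value of the relaxation.

\subsection{A Resampling Lemma}

Let $X_v$ be finitely many independent random variables with finite ranges. A
\emph{constraint} is a finite list of events. Each event $E$ has a weight $q_E>0$ and is
determined by a set $\var(E)$ of variables. Events in different constraints count as
different. A constraint is \emph{violated} if its true events have total weight at
least $1$.

The \emph{resampling algorithm} first samples all the variables. While some constraint
is violated, it takes the first such constraint, picks one of its true events with
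probability proportional to weight, and resamples the variables of that event.

The next lemma is a convenient form of partial resampling~\cite{HS}, together with the
bound of~\cite{HSS} on the output distribution. We include the proof, which uses the
witness trees of Moser and Tardos~\cite{MT}.

\begin{lemma}\label{lem:res}
Given numbers $\alpha_v>0$, put $\mu(E)=q_E\Pr[E]\prod_{v\in\var(E)}(1+\alpha_v)$.
Suppose that
\begin{enumerate}
\item[(a)] the sum of $\mu(E)$ over the events of any one constraint is at most $1/2$, and
\item[(b)] for each $v$, the sum of $\mu(E)$ over all events with $v\in\var(E)$ is at
most $\alpha_v/2$.
\end{enumerate}
Then the expected number of resampling steps is at most the number of constraints.
Moreover, any event $F$ holds in the output with probability at most
$\Pr[F]\prod_{v\in\var(F)}(1+\alpha_v)$.
\end{lemma}

\begin{proof}
Let the \emph{support} of an event consist of its variables and the name of its
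constraint. The witness tree of a step has the event resampled in that step at its
root. We scan the earlier steps backwards and attach each resampled event below a
deepest node whose support meets its own, if there is such a node. Different steps
give different trees, and nodes of equal depth have disjoint supports. For any variable
or constraint, the nodes involving it, read from the deepest upwards, are the first
steps of the run that involve it.

Draw in advance a table of successive values for each variable, and fix a tree $\tau$.
If $\tau$ occurs, the event at each node holds on table entries that are determined by
$\tau$, and different nodes use disjoint entries. This has probability
$\prod_{E\in\tau}\Pr[E]$. The tree also prescribes the events picked on the first few
occasions on which each constraint is repaired. Given the table and the past, each such
pick is as prescribed with probability at most $q_E$. Hence $\tau$ occurs with
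probability at most $\prod_{E\in\tau}q_E\Pr[E]$, which we call its weight.

By induction on the height, the possible trees with root $E$ have total weight at most
$2\mu(E)$. Indeed, the children of the root have disjoint supports, each meeting the
support of $E$. So the total is at most
\[
q_E\Pr[E]\prod_{s\in{\rm supp}(E)}\Big(1+\sum_{E':\,s\in{\rm supp}(E')}2\mu(E')\Big)
\le2\mu(E),
\]
by (a) and (b). Summing over $E$ and using (a) bounds the number of steps. For the last
assertion, append $F$ to the run as a final step with weight $1$ and support $\var(F)$,
and apply the same estimate to its tree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:part}}

We first make every nonzero weight fairly large. We then open sets at random, and each
open set reserves a small share of most of its clients. Every client keeps at least an
$\eps$ fraction of itself and sends it to its cheapest open set. The resulting gain
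pays for all the rounding errors.

\paragraph{Parameters.} Put
\[
L(t)=\eps^{-4}+H_t,\qquad
r(t)=(1+\eps)\big(\rho(t)+\min\{\eps^4,1/t\}\big)+L(t)^{-2},
\]
and let $\delta(t)$ be the power of two in $(L(t)^{-3}/2,\,L(t)^{-3}]$. We abbreviate
$L(|S|)$, $r(|S|)$, $\delta(|S|)$ and $\rho(|S|)$ by $L_S,r_S,\delta_S$ and $\rho_S$. The
function $r$ is non-increasing, and
\begin{equation}\label{eq:r}
L(t)^{-2}\le r(t)\le3\eps^4,\qquad\kappa(r)\le1-6\eps,\qquad r(t)L(t)\le4 .
\end{equation}
For the bound on $\kappa(r)$, note that $(1+\eps)(1-7\eps)=1-6\eps-7\eps^2$, that
$\sum_t\min\{\eps^4,1/t\}/t=O(\eps^4\log(1/\eps))$, and that
$\sum_t1/(tL(t)^2)\le\sum_t(1/L(t-1)-1/L(t))\le\eps^4$. The last bound in \eqref{eq:r}
follows from $r(t)\le3\eps^4$ and $r(t)H_t\le\kappa(r)\le1$.

For each client $j$, subtract from the costs $c(\cdot,j)$ a median of them under the
weights $z$. This changes both sides of the required inequality by the same amount.
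Split $\cF_j$ into the three \emph{sign classes} $\cF_j^-,\cF_j^0,\cF_j^+$ according to the
sign of $c(S,j)$. The first and the third now have weight at most $1/2$ each.

\paragraph{Sparsification.} We round the weights one binary digit at a time, as
in~\cite{LSV}.

\begin{claim}\label{cl:sparse}
In expected polynomial time we can find weights $z'\ge0$ with $V(z')\le V(z)$ such that
each $z'_S$ is an integer multiple of $\delta_S$, and the weight of every sign class
changes by at most $\eps^2/3$.
\end{claim}

\begin{proof}
Let $g_0$ be the largest power of two not exceeding $\min\{\delta(n),\eps^2/(6|\cF|)\}$.
Round each weight to an adjacent multiple of $g_0$, in a direction that does not
increase $V$. This changes each class by at most $\eps^2/6$.

Now take $g=g_0,2g_0,4g_0,\dots$ in turn, while $g<\delta(1)$. At the start of round $g$,
the weight of each $S$ is a multiple of $\min\{g,\delta_S\}$. Call $S$ \emph{active} if
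$g<\delta_S$ and its weight is an odd multiple of $g$. We add $\sigma_Sg$ to the weight of
each active set, for signs $\sigma_S=\pm1$ chosen below. This keeps the weights
nonnegative and establishes the invariant for $2g$.

We have $g<\eps^{12}$, and every active set satisfies $\ln|S|\le L_S\le g^{-1/3}$. By
induction the total weight at any client is at most $2$, so the client lies in at most
$2/g$ active sets. Take uniform random signs. For each sign class, form a constraint
with a single event of weight $1$, namely that the weight of the class changes by more
than $g^{1/4}$. By Hoeffding's inequality, this event has probability at most
$2\exp(-g^{-1/2}/4)$. With all $\alpha_S=g$ we get $\mu(E)\le2e^2\exp(-g^{-1/2}/4)$. The sign
$\sigma_S$ occurs in $|S|\le\exp(g^{-1/3})$ events. So Lemma~\ref{lem:res} applies and
finds signs that avoid all the events. The opposite signs avoid them too, and we keep
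whichever choice does not increase $V$.

Over all rounds, each class changes by at most $\sum_gg^{1/4}\le7\eps^3\le\eps^2/6$.
\end{proof}

Replace each $S$ by $z'_S/\delta_S$ copies of weight $\delta_S$, with the same costs and
charge. It suffices to find an assignment for the copies, since merging them afterwards
only helps. From now on $\cF$ and $z$ denote the new list and weights. Thus
$z_S=\delta_S$, and for every $j$,
\begin{equation}\label{eq:z}
|z(\cF_j)-1|\le\eps^2,\qquad z(\cF_j^-)\le1/2+\eps^2,\qquad z(\cF_j^-\cup\cF_j^0)\ge1/3 .
\end{equation}
Let $X_S$ be independent $0/1$ variables with means
\[
p_S=(1-2\eps)z_S/r_S .
\]
We call $S$ \emph{open} if $X_S=1$. By \eqref{eq:r}, $p_S\le1$ and
$p_S-z_S\ge\eps^{-3}z_S$.

\paragraph{Covering constraints.} An \emph{upper family} of $j$ is a family
$\{S\in\cF_j:c(S,j)\ge\theta\}$ with $\theta>0$. A \emph{lower family} is a family
$\{S\in\cF_j:c(S,j)\le-\theta\}$ with $\theta>0$. Obtain $\cG_j$ from $\cF_j$ by deleting the
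largest upper family of weight at most $\eps$, which may be empty. Then
$z(\cG_j)\ge1-2\eps$. Put
\[
P_j(t)=\sum_{S\in\cG_j,\ |S|\le t}p_S,\qquad\Phi(t)=(1+\eps)H_t+16\ln(1/\eps).
\]
The next claim is where the Kraft sum is decisive. It gives each client a size up to
which it is covered well enough for the local lemma.

\begin{claim}\label{cl:kraft}
For every client $j$ there is a $t_j\le n$ with $P_j(t_j)\ge\Phi(t_j)$.
\end{claim}

\begin{proof}
Let $d_t=r(t)-r(t+1)\ge0$ for $t<n$, and let $d_n=r(n)$. If the claim fails for $j$, then
\[
(1-2\eps)^2\le\sum_{S\in\cG_j}r_Sp_S=\sum_{t\le n}d_tP_j(t)\le\sum_{t\le n}d_t\Phi(t)
=(1+\eps)\sum_{t\le n}\frac{r(t)}t+16\,r(1)\ln\frac1\eps .
\]
By \eqref{eq:r} the right side is at most $1-5\eps$, a contradiction.
\end{proof}

The covering constraint of $j$ has one event $C_j$, of weight $1$: no set of $\cG_j$ with
at most $t_j$ clients is open. Since $4\ln L(t)\le16\ln(1/\eps)+4\eps^4H_t$, we have
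$\Phi(t)\ge\ln t+4\ln L(t)$. Therefore
\begin{equation}\label{eq:cover}
\Pr[C_j]\le e^{-P_j(t_j)}\le\frac1{t_jL(t_j)^4}.
\end{equation}

\paragraph{Load constraints.} The \emph{scale} of $S$ is the power of two $\Lambda$ with
$\Lambda\le L_S<2\Lambda$. Every scale exceeds $\eps^{-4}/2$. A set of scale $\Lambda$ has
weight at least $1/(16\Lambda^3)$, so a client lies in at most $32\Lambda^3$ such sets. Fix a
linear order $\preceq$ on $\cF$ in which sizes are non-decreasing. For $S$ of scale
$\Lambda$ and $j\in S$, let $B_{S,j}$ be the event
\[
\sum_{T\in\cF_j,\ T\preceq S,\ T\ {\rm of\ scale}\ \Lambda}r_T(X_T-p_T)>\Lambda^{-1/3}.
\]
By \eqref{eq:r}, each term is at most $4/\Lambda$ in absolute value, and the variance of
the sum is at most $(4/\Lambda)\sum_{T\in\cF_j}r_Tp_T\le4/\Lambda$. Bernstein's inequality gives
\begin{equation}\label{eq:load}
\Pr[B_{S,j}]\le\exp(-\Lambda^{1/3}/11).
\end{equation}
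This bound is too weak to let us avoid all these events, but it is enough that each set
avoid most of its own. The load constraint of $S$ consists of the events $B_{S,j}$,
$j\in S$, each with weight $\Lambda^{1/3}/|S|$.

\begin{claim}\label{cl:lll}
The covering and load constraints satisfy the hypotheses of Lemma~\ref{lem:res} with
$\alpha_S=z_S$.
\end{claim}

\begin{proof}
Each event depends only on sets through one client. So the product of the factors
$1+\alpha_S$ over its variables is at most $e^{1+\eps^2}\le3$. Condition (a) now follows
from \eqref{eq:cover} and \eqref{eq:load}.

For (b), fix a set $T$ of scale $\Lambda$. If $X_T$ occurs in $C_j$, then $j\in T$ and
$t_j\ge|T|$. By \eqref{eq:cover}, the covering events contribute at most
$3/L_T^4\le z_T/4$. If $X_T$ occurs in $B_{S,j}$, then $j\in S\cap T$, the scale of $S$ is
$\Lambda$, and $|S|\ge|T|$. There are at most $32\Lambda^3|T|$ such pairs $(S,j)$, each of
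weight at most $\Lambda^{1/3}/|T|$. They contribute at most
\[
96\Lambda^{10/3}\exp(-\Lambda^{1/3}/11)\le\frac1{64\Lambda^3}\le\frac{z_T}4 .\qedhere
\]
\end{proof}

\paragraph{A fractional assignment.} Run the resampling algorithm. From here on,
probabilities refer to its output. For $j\in S$, let the \emph{reservation} $u(S,j)$ be
$r_S$ if $S$ is open and $B_{S,j}$ is false, and $0$ otherwise.

\begin{claim}\label{cl:reserve}
Every client $j$ has $\sum_Su(S,j)\le1-\eps$. Every open set $S$ with $\rho_S|S|>1$ has
$\sum_ju(S,j)\ge\lceil\rho_S|S|\rceil$.
\end{claim}

\begin{proof}
Fix $j$ and a scale $\Lambda$. Let $S$ be the last set of this scale with $u(S,j)>0$, if
there is one. Since $B_{S,j}$ is false, the sets of scale $\Lambda$ reserve at most
$\sum_Tr_Tp_T+\Lambda^{-1/3}$ of $j$, where $T$ ranges over the sets of this scale in $\cF_j$.
Summing over the scales gives at most $(1-2\eps)(1+\eps^2)+7\eps^{4/3}\le1-\eps$.

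Now let $S$ be open and of scale $\Lambda$. Its load constraint is not violated, so
\[
\sum_ju(S,j)\ge(1-\Lambda^{-1/3})r_S|S|\ge\frac{r_S|S|}{1+\eps}\ge\rho_S|S|+\min\{\eps^4|S|,1\}.
\]
If $\rho_S|S|>1$, the minimum equals $1$.
\end{proof}

The covering constraints put every client in some open set. Define a fractional
assignment $x$ by starting from $u$ and sending the unreserved part of each client $j$,
which is at least $\eps$, to a cheapest open set of $\cF_j$.

\begin{claim}\label{cl:cost}
Fix $j$, and write $x(\cA)=\sum_{S\in\cA}x(S,j)$. Then $\E\,x(\cA)\le(1-\eps)z(\cA)$ for
every upper family $\cA$ of $j$, and $\E\,x(\cA)\ge(1+\eps)z(\cA)$ for every lower family.
\end{claim}

\begin{proof}
Define $u(\cA)$ in the same way. The last part of Lemma~\ref{lem:res} gives
\begin{align}
\E\,u(S,j)\le\E\,r_SX_S&\le r_Sp_S(1+z_S)\le(1-2\eps+\eps^2)z_S,\label{eq:marg}\\
\Pr[\mbox{no set of $\cA$ is open}]&\le\prod_{S\in\cA}(1-p_S)(1+z_S)\le
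\exp(-\eps^{-3}z(\cA)),\label{eq:miss}
\end{align}
where \eqref{eq:miss} holds for every subfamily $\cA$.

Let $\cA$ be an upper family. The unreserved part of $j$ goes to $\cA$ only if all open
sets of $\cF_j$ lie in $\cA$. If $z(\cA)\le\eps$ this never happens, since $\cA$ is then
disjoint from $\cG_j$. If $z(\cA)>\eps$, apply \eqref{eq:miss} to $\cF_j^-\cup\cF_j^0$: it
happens with probability at most $\exp(-\eps^{-3}/3)\le\eps^2z(\cA)$. Together with
\eqref{eq:marg}, this proves the first assertion.

Let $\cA$ be a lower family, and put $a=z(\cA)\le1/2+\eps^2$. Whenever $\cA$ has an open
set, it receives the whole unreserved part of $j$. If $a\le\eps/4$, then \eqref{eq:miss}
gives
\[
\E\,x(\cA)\ge\eps\big(1-\exp(-\eps^{-3}a)\big)\ge\frac\eps2\min\{1,\eps^{-3}a\}\ge2a .
\]
If $a>\eps/4$, then $\cA$ has an open set with probability at least $1-\eps^2$, and in that
case $x(\cA)=1-u(\cF_j\setminus\cA)$. By \eqref{eq:z} and \eqref{eq:marg},
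\[
\E\,x(\cA)\ge1-(1-2\eps+\eps^2)(1+\eps^2-a)-\eps^2
\ge a+(1-a)(2\eps-\eps^2)-2\eps^2\ge(1+\eps)a .\qedhere
\]
\end{proof}

\paragraph{Completing the proof.} Let $V=V(z)$ for the current weights, and put
\[
Y=\sum_Sr_Sf_SX_S+\sum_{S}\sum_{j\in S}c(S,j)x(S,j),\qquad
W=\sum_Sz_S\Big(f_S+\sum_{j\in S}|c(S,j)|\Big).
\]
Every real $c$ equals $\int_0^\infty({\bf1}[c\ge\theta]-{\bf1}[c\le-\theta])\,d\theta$.
Integrating Claim~\ref{cl:cost} over $\theta$, and using \eqref{eq:marg} for the charges,
we get $\E(V-Y)\ge\eps W$. If $W=0$, then $Y=V=0$. Otherwise we use $V\le W$ and
$Y\ge-W/\delta(n)$, which give $V-Y\le2W/\delta(n)$. It follows that
\[
\Pr[Y\le V]\ge\eps\,\delta(n)/2 .
\]
We repeat the resampling algorithm until $Y\le V$. This takes expected polynomial time.

Finally, consider the fractional assignments of clients to open sets in which each open
set with $\rho_S|S|>1$ has load at least $\lceil\rho_S|S|\rceil$. They form a flow polytope
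with integer bounds, and it contains $x$ by Claim~\ref{cl:reserve}. A minimum-cost flow
gives an integral assignment $\phi$ in this polytope that costs no more than $x$. A used
set with $\rho_S|S|\le1$ meets its bound automatically. Used sets are open and
$\rho_S\le r_S$, so the left side of the required inequality is at most $Y\le V$. By
Claim~\ref{cl:sparse}, $V$ is at most its value for the original weights. This proves
Theorem~\ref{thm:part}. \qed

\medskip
Since the cost does not increase at all, we obtain an analogue of the
Birkhoff--von Neumann theorem.

\begin{corollary}
Let $\rho$ be as in Theorem~\ref{thm:main}. For every feasible solution $(x,y)$ of
\eqref{eq:lp}, the vector $x$ is a convex combination of $\rho$-feasible assignments.
\end{corollary}

\begin{proof}
Otherwise some rational cost vector would make $x$ strictly cheaper than every
$\rho$-feasible assignment, contrary to Theorem~\ref{thm:main}.
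\end{proof}

\section{Impossibility Results}

\subsection{Kraft Sum Above One}

A \emph{lottery} is a probability distribution over assignments of subsets of the
clients, each of which gives every used facility $i$ at least $k_i$ clients. The case
$P=1$ of the next theorem shows that the constant $1$ in Theorem~\ref{thm:main} is sharp.

\begin{theorem}\label{thm:gap}
Let $P\ge1$, and let $\rho$ be a profile with $\rho(1)\le\eps^4$ and
$(1+7\eps)P\le\kappa(\rho)\le\infty$. There is an instance with no $\rho$-feasible
assignment in which \eqref{eq:lp} is feasible and some lottery serves each client with
probability at least $1-e^{-P}$.
\end{theorem}

\begin{proof}
We build a tree whose leaves are clients, with larger lower bounds nearer the root. At
each node, any collection of facilities that can be used together misses one child
entirely.

Choose any $K$ with $\rho(K)>0$ and $\sum_{t\le K}\rho(t)/t\ge(1+6\eps)P$. Cut
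$\{1,\dots,K\}$ into the maximal intervals on which
$\lfloor\log_{1+\eps}(\eps^4/\rho(t))\rfloor$ is constant. Let $K_1<\dots<K_\ell=K$ be their
right endpoints, and put
\[
K_0=1,\qquad\rho_h=\rho(K_h),\qquad\Delta_h=\ln(K_h/K_{h-1}).
\]
Then $\rho_h\le\eps^4(1+\eps)^{1-h}$, and $\rho\le(1+\eps)\rho_h$ on the $h$-th interval. Hence
$\sum_{t\le K}\rho(t)/t\le\eps^4+(1+\eps)\sum_h\rho_h\Delta_h$, which gives
\begin{equation}\label{eq:sum}
\sum_h\rho_h\Delta_h\ge(1+4\eps)P .
\end{equation}
Define
\[
b_h=\lceil1/\rho_h\rceil+1,\qquad
a_h=\min\Big\{\lceil Pb_h^2\rceil,\
\max\big\{0,\lfloor(b_h-1)(\Delta_h-\ln(Pb_h^6))\rfloor\big\}\Big\},\qquad
M=\sum_h\frac{a_h}{b_h^2}.
\]

\begin{claim}\label{cl:mass}
$M\ge P$.
\end{claim}

\begin{proof}
This is clear if some $a_h$ equals $\lceil Pb_h^2\rceil$. Otherwise, for every $h$,
\[
\frac{a_h}{b_h^2}\ge\frac{b_h-1}{b_h^2}\,\Delta_h-\frac{1+\ln(Pb_h^6)}{b_h}
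\ge(1-\eps)\rho_h\Delta_h-P\rho_h^{2/3}.
\]
Here we used $(b_h-1)/b_h^2\ge\rho_h/(1+2\rho_h)^2$, $1+\ln P\le P$ and
$1+6\ln b_h\le b_h^{1/3}$. Also $\sum_h\rho_h^{2/3}\le2\eps^{5/3}\le\eps$. By \eqref{eq:sum},
$M\ge(1-\eps)(1+4\eps)P-\eps P\ge P$.
\end{proof}

\begin{claim}\label{cl:words}
Suppose $a_h\ge1$. There is a list of $N_h\le K_h/(b_hK_{h-1})$ words of length $a_h$ over
the alphabet $\{1,\dots,b_h^2\}$ with the following property. If at most $b_h$ letters are
forbidden in each position, then some word of the list has no forbidden letter.
\end{claim}

\begin{proof}
Write $a=a_h$ and $b=b_h$. We may assume that exactly $b$ letters are forbidden in each
position, which can be done in at most $b^{2ab}$ ways. A random word avoids a given choice
with probability $(1-1/b)^a\ge e^{-a/(b-1)}$. By the union bound,
$N_h=\lfloor2ab\ln b\cdot e^{a/(b-1)}\rfloor+1$ random words work with positive probability.
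Since $a\le2Pb^2$ and $a/(b-1)\le\Delta_h-\ln(Pb^6)$, we have
$N_h\le Pb^5e^{a/(b-1)}\le e^{\Delta_h}/b$.
\end{proof}

When $a_h=0$, take $N_h=1$ and the empty word. The instance is constructed as follows.
\begin{enumerate}
\item Take a rooted tree of height $\ell$ in which each node of height $h\ge1$ has $N_h$
children, labelled by the words of the $h$-th list. Every leaf is a client.
\item Give each node of height $h$ a total of $a_h$ \emph{blocks}, one for each position of
a word. A block has $K_h$ clients of its own and $b_h^2$ facilities, one for each letter.
These facilities have lower bound $K_h$.
\item The facility for letter $w$ in the $v$-th block of a node may serve the clients of
that block. It may also serve the leaves in the subtree of each child whose word has
$w$ in position $v$. All allowed pairs have cost $0$.
\end{enumerate}
Thus a leaf is allowed at exactly one facility in every block of each of its ancestors.

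For a facility $i$ at height $h$, set $y_i=1/b_h^2$. Set $x_{ij}=y_i$ for the clients of its
block, and $x_{ij}=y_i/M$ for its allowed leaves. Since $M\ge1$, this is feasible for
\eqref{eq:lp}. For the lottery, choose one facility in each block uniformly and
independently, and give it the clients of the block. A leaf fails to be allowed at some
chosen facility with probability $\prod_h(1-b_h^{-2})^{a_h}\le e^{-M}\le e^{-P}$.

Now suppose that there is a $\rho$-feasible assignment. If $a_h\ge1$, a node of height $h$
has $N_1\cdots N_h\le K_h/b_h$ leaves below it. So the facilities of one of its blocks share
at most $(1+1/b_h)K_h$ clients. Each used one needs $\rho_hK_h\ge K_h/(b_h-1)$ clients, and
hence fewer than $b_h$ of them are used. Forbid their letters. By Claim~\ref{cl:words},
every internal node has a child whose subtree receives no service from that node.
Following such children from the root, we reach an unserved leaf. This is a
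contradiction.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:gap} determine the integrality gap of \eqref{eq:lp},
measured in the lower bounds, by a one-line calculation of $\kappa$. Here are three cases,
as $k\to\infty$.
\begin{itemize}
\item If all lower bounds equal $k$, the best loss is $(1+o(1))\ln k$.
\item If they take the two values $k$ and $k^2$, the best loss of the form $C\ln k_i$ has
$C=3/2+o(1)$. (With $K=k^2$, the construction uses only these two values.)
\item If they are arbitrary numbers up to $k$, the best loss of the form $C(1+\ln k_i)$ has
$C=(1+o(1))\ln\ln k$.
\end{itemize}
With no restriction on the lower bounds, we get a dichotomy. Its third statement does
not mention the linear program.

\begin{corollary}\label{cor:iff}
Let $\beta:\{1,2,\dots\}\to[1,\infty)$ be non-decreasing, and let $0<\pi<1$. The following
are equivalent.
\begin{enumerate}
\item[(a)] $\sum_t1/(t\beta(t))<\infty$.
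\item[(b)] For some constant $C$, whenever \eqref{eq:lp} is feasible, there is an assignment
of cost at most $\LP$ giving each used facility at least $k_i/(C\beta(k_i))$ clients.
\item[(c)] For some constant $C$, whenever a lottery serves each client with probability at
least $\pi$, there is an assignment of all clients giving each used facility at least
$k_i/(C\beta(k_i))$ clients.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\eps$. Given (a), apply Theorem~\ref{thm:main} with $\rho(t)$ equal to $2/(C\beta(t))$
rounded down to a power of two. For large $C$ this proves (b).

Assume (b), and take a lottery as in (c). Let $x_{ij}$ be the probability that $j$ goes to
$i$, given that $j$ is served, and let $y_i=\max_jx_{ij}$. Facility $i$ is used with
probability at least $\pi y_i$, so $\sum_jx_{ij}\ge\max\{1,\pi k_i\}\,y_i$. Hence \eqref{eq:lp} is
feasible for the lower bounds $k'_i=\max\{1,\lfloor\pi k_i\rfloor\}$. Since
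$\pi k_i/2\le k'_i\le k_i$, we obtain (c).

If (a) fails, then $\rho=1/(C\beta)$ has infinite Kraft sum for every $C\ge\eps^{-4}$.
Theorem~\ref{thm:gap} with $P=\max\{1,-\ln(1-\pi)\}$ then refutes (c).
\end{proof}

\subsection{NP-Hardness}

For comparison, we record what the hardness of set cover says about arbitrary algorithms.
Trevisan~\cite{Tre} proved that, for some constant $C'$ and all large $B$, it is NP-hard to
approximate set cover with sets of size at most $B$ within $\ln B-C'\ln\ln B$.

\begin{proposition}\label{prop:np}
There is a constant $C$ such that the following is NP-hard for every large fixed $k$: given
a feasible instance with all lower bounds equal to $k$, find an assignment in which each
used facility has at least $k/(\ln k-C\ln\ln k)$ clients.
\end{proposition}

\begin{proof}
Take a set cover instance with $B=\lfloor k/\ln k\rfloor$, and guess its optimum $\tau$ by
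trying all values. Make the sets facilities and the elements clients. Add $\tau k$ clients
that are allowed everywhere. The instance is feasible and has at most $\tau(k+B)$ clients.
If every used facility has $k/\beta$ clients or more, the used facilities form a cover of
size at most $\beta(1+1/\ln k)\tau$. For $\beta=\ln k-(C'+3)\ln\ln k$, this ratio is at most
$\ln B-C'\ln\ln B$.
\end{proof}

\section{Special Case: Tables with $O(\log n)$ Columns}

Consider a table with $n$ rows and $m$ columns, in which row $j$ asks for a group of size
$k_j\le n$. A \emph{pattern} of a row is obtained by suppressing some of its cells.
Publishing row $j$ as the pattern $p$ incurs a loss $c(p,j)$. This may be the number of
suppressed cells, or any other rational function computable in polynomial time. For a
fixed $\gamma\in(0,1]$, let
\[
\beta(t)=\ln(t+16)\,\big(\ln\ln(t+16)\big)^{1+\gamma}.
\]

\begin{corollary}\label{cor:table}
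If $m=O(\log n)$, then in expected polynomial time one can suppress cells so that every row
$j$ lies in a group of $\Omega_\gamma(k_j/\beta(k_j))$ identical rows. The total loss is at most
that of an optimal solution that meets all the requests $k_j$ in full.
\end{corollary}

\begin{proof}
There are at most $n2^m$ patterns. For each pattern $p$ and each $k\le n$, create a facility
$(p,k)$ with lower bound $k$. Allow row $j$ there, at cost $c(p,j)$, if $p$ is a pattern of $j$
and $k_j\le k$. An optimal solution gives a feasible assignment, in which a group of $k$ rows
published as $p$ uses the facility $(p,k)$.

Since $\sum_t1/(t\beta(t))$ converges, Theorem~\ref{thm:main} applies with a profile
$\rho=\Theta_\gamma(1/\beta)$. Publish each row as the pattern of its facility. The group of row
$j$ then has size $\Omega_\gamma(k/\beta(k))$ for some $k\ge k_j$, and $t/\beta(t)$ is increasing.
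\end{proof}

The same proof covers any scheme for generalizing cell values in which the possible
published forms of a row can be listed in polynomial time.

\section{Open Problems}

The main question is whether an efficient algorithm can lose only $O(\log k_i)$ at every
facility on instances that have a feasible assignment. By Corollary~\ref{cor:iff}, such a
guarantee cannot extend to all instances on which \eqref{eq:lp} is feasible, or to all those
with a lottery serving each client with probability $0.99$. Our algorithm is randomized and
its constants are large, so a deterministic version with good bounds for moderate $k_i$ would
be useful. It also remains to find the right condition when facilities have hard upper bounds
as well as lower bounds.

\end{document}
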